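# On the Dvoretzky–Kiefer–Wolfowitz inequality for the Lilliefors test of normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a Dvoretzky–Kiefer–Wolfowitz inequality for the Lilliefors statistic with the best possible exponent, $2\pi/(\pi-2)$. We also show that Kolmogorov–Smirnov critical values above $1.25/\sqrt n$ are conservative for this statistic at every sample size.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. r.v.'s with empirical c.d.f. $F_n$. To decide whether their c.d.f. is the standard normal c.d.f. $\Phi$, one can use the Kolmogorov–Smirnov statistic, with null tail

$$(1.1)\qquad H_n^{\rm KS}(u):=P_\Phi\Big\{\sup_{t\in\mathbb R}|F_n(t)-\Phi(t)|\ge u\Big\}.$$

The inequality of Dvoretzky, Kiefer and Wolfowitz [8], with the constant of Massart [13], states that

$$(1.2)\qquad H_n^{\rm KS}(u)\le 2e^{-2nu^2}.$$

Reeve [17] added terms of higher order to the exponent. If the alternative is at uniform distance $u$ from the null c.d.f., the Bahadur slope of this test is $2G(u)$ (see [2]), where

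$$(1.3)\qquad G(u):=\inf_p \mathrm{kl}(p+u,p),\qquad \mathrm{kl}(q,p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$

When the mean and the variance are unknown, they are replaced by $\bar X_n$ and $s_n^2:=(n-1)^{-1}\sum_j(X_j-\bar X_n)^2$. This gives the statistic of Lilliefors [12] and its null tail:

$$(1.4)\qquad L_n:=\sup_{t\in\mathbb R}|F_n(\bar X_n+s_nt)-\Phi(t)|,\qquad H_n^{\rm Li}(u):=P_\Phi\{L_n\ge u\}.$$

The simulations in [12] indicate that $H_n^{\rm Li}$ is much smaller than $H_n^{\rm KS}$ at the usual levels. The theory supporting this is asymptotic. Kac, Kiefer and Wolfowitz [11] found the limiting Gaussian process. Its largest variance is $1/(4\rho)$, where

$$\rho:=\frac{\pi}{\pi-2}=2.7519\ldots$$

The tail of its supremum was studied by Durbin [7] and Tyurin [18]. For fixed $u$, Arcones [1] bounded the exponential rate of $H_n^{\rm Li}(u)$ by infima over the dual of an Orlicz space. These infima are not evaluated there, or compared with $G$. Milošević, Nikitin and Obradović [14] computed approximate Bahadur slopes at close alternatives. Large deviations for the analogous test of exponentiality are in [15].

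We ask how the two tails (1.1) and (1.4) compare when both $n$ and $u$ are arbitrary. The answer is that, for an absolute constant $C$,

$$(1.5)\qquad H_n^{\rm Li}(u)\le Ce^{-2\rho nu^2}\qquad\text{and}\qquad H_n^{\rm Li}(u)\le C\big(H_n^{\rm KS}(u)\big)^{\rho},$$

and that $\rho$ cannot be increased in either inequality. We know of no earlier bound on $H_n^{\rm Li}$, uniform in $n$ and $u$, whose exponent is better than that in (1.2).

The limit law does not predict (1.5). If only the mean is estimated, the largest limiting variance is again $1/(4\rho)$, but we show that (1.5) is then false.

Section 2 states the results, and Section 3 evaluates an explicit bound at the usual critical values. Section 4 contains the proofs. They combine Hoeffding's idea [10] of bounding a variance along an exponential family with a boundary crossing decomposition like that of Birnbaum and Tingey [4]. The main new ingredient is Lemma 4.2.

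## 2. Main results

Let $K(F)$ be the Kullback–Leibler information of $F$ with respect to $\Phi$. By Pinsker's inequality, $K(F)\ge2\sup|F-\Phi|^2$. Our first theorem gives the best constant when two moments are matched.

**Theorem 2.1.** *Let $F$ have mean zero and variance one, and let $u=\sup_t|F(t)-\Phi(t)|$. Then*

$$K(F)\ge 2\rho u^2+1.6u^4 .$$

*The constant $2\rho$ is best possible.*

The finite sample counterpart has no polynomial factor.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for each $n\ge2$ and each $u\ge0$,*

$$H_n^{\rm Li}(u)\le C\exp\big(-n(2\rho u^2+1.55u^4)\big).$$

*No bound $Ce^{-cnu^2}$ with $c>2\rho$ holds for all $n$ and $u$.*

A user who ignores the estimation of the parameters reports the $p$–value $H_n^{\rm KS}(L_n)$ instead of $H_n^{\rm Li}(L_n)$. The next corollary compares the two for every data set.

**Corollary 2.1.** *There is an absolute constant $C$ such that $H_n^{\rm Li}(u)\le C(H_n^{\rm KS}(u))^\rho$ for each $n\ge2$ and each $u\ge0$. The power $\rho$ is best possible.*

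We can also compare the Lilliefors test with the Kolmogorov–Smirnov test which is given the true mean and variance. The Bahadur slope of the first is always at least $\rho$ times that of the second.

**Corollary 2.2.** *Let the data have a continuous nonnormal c.d.f. $F$ with mean $\mu_F$ and finite variance $\sigma_F^2$. Let $u_F:=\sup_t|F(\mu_F+\sigma_Ft)-\Phi(t)|$. Then*

$$\liminf_{n\to\infty}\,-2n^{-1}\ln H_n^{\rm Li}(L_n)\ \ge\ \rho\cdot 2G(u_F)\quad\text{a.s.}$$

*No factor larger than $\rho$ works for all such $F$.*

These results need the variance to be estimated. Let $L_n':=\sup_t|F_n(\bar X_n+t)-\Phi(t)|$ and $\phi:=\Phi'$. The limiting variance function for $L_n'$ is $\Phi(1-\Phi)-\phi^2$, whose maximum is also $1/(4\rho)$.

**Proposition 2.1.** *There is $u>0$ such that $\liminf_{n\to\infty}n^{-1}\ln P_\Phi\{L_n'\ge u\}>-2\rho u^2$.*

We do not evaluate the constant $C$ in Theorem 2.2. A separate argument gives an explicit bound with a smaller exponent.

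**Theorem 2.3.** *For each $n\ge2$ and each $x\ge5/4$,*

$$H_n^{\rm Li}(x/\sqrt n)\le e^{25/16-x^2}H_n^{\rm KS}(x/\sqrt n)\le H_n^{\rm KS}(x/\sqrt n).$$

The inequality $H_n^{\rm Li}\le H_n^{\rm KS}$ needs some restriction. Indeed, $L_2$ equals the constant $\Phi(2^{-1/2})-1/2>1/4$, while $H_2^{\rm KS}(u)<1$ for $u>1/4$.

## 3. Numerical bounds

Suppose that normality is rejected when $\sqrt nL_n\ge x$, where $x$ is a large sample critical value of the Kolmogorov–Smirnov test. By Theorem 2.3 and (1.2), the size of this test is at most $2e^{25/16-3x^2}$ whenever $x\ge 5/4$. Table 1 gives this bound, rounded up.

TABLE 1

| Nominal level | $x$ | Bound on the size, for every $n$ |
|---|---|---|
| 0.05 | 1.36 | 0.038 |
| 0.01 | 1.63 | 0.0033 |
| 0.001 | 1.95 | 0.00011 |

## 4. Proofs

Throughout, $Z$ is standard normal, $\bar\Phi:=1-\Phi$, and $C$ is an absolute constant which may change from line to line. Define the functions of $\tau\in\mathbb R$

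$$a:=\phi/\Phi,\qquad b:=\phi/\bar\Phi,\qquad d:=a+b=\phi/(\Phi\bar\Phi),$$

$$A:=a+\tau=E[\tau-Z\mid Z\le\tau],\qquad B:=b-\tau=E[Z-\tau\mid Z>\tau].$$

Define the even function $\omega$ by $b-a=(1+\omega)\tau$, and put $\omega_0:=4/\pi-1=0.2732\ldots$

**Lemma 4.1.** *For each $\tau$:*

(i) $d^2\ge(8/\pi)(1+\omega_0\tau^2)$, *and $d$ increases with $|\tau|$.*

(ii) $0<\omega\le\omega_0/(1+0.4\,\omega_0\tau^2)$ *and* $\omega\tau^2\le1$.

(iii) $AB\ge2/\pi$.

*Proof.* By symmetry and continuity we may take $\tau>0$. Let $z=\tau^2/2$, and let $\xi$ have density $f_\xi(x)=4/(\pi(1+x^2))$ on $(0,1)$. Then $E\xi^2=\omega_0$. Owen's formula [16], which can be checked by differentiation, gives

$$(4.1)\qquad 4\Phi\bar\Phi=e^{-z}E[e^{-z\xi^2}].$$

(i) By (4.1), $d=(8/\pi)^{1/2}/E[e^{-z\xi^2}]$, which is increasing. Let $\eta=\omega_0^{1/2}|Z|$. The ratio $f_\xi/f_\eta$ increases on $(0,1)$ and vanishes afterwards. So $f_\xi-f_\eta$ is nonnegative on some interval $(x_1,1)$ and nonpositive elsewhere.

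Let $\ell(x)=\alpha+\beta x^2$ agree with $e^{-zx^2}$ at $x_1$ and at $1$. By convexity in $x^2$, we have $(e^{-zx^2}-\ell)(f_\xi-f_\eta)\le0$. Since $E\ell(\xi)=E\ell(\eta)$,

$$E[e^{-z\xi^2}]\le E[e^{-z\eta^2}]=(1+\omega_0\tau^2)^{-1/2}.$$

(ii) Since $b-a=-(\ln\Phi\bar\Phi)'$, (4.1) gives $\omega=E_z\xi^2$, where $E_z$ refers to the density proportional to $e^{-zx^2}f_\xi(x)$. This density is decreasing, so it is a mixture of uniform densities on intervals $(0,c)$. Hence $E_z\xi^4\ge\frac95\omega^2$, and

$$\partial\omega/\partial z=-\mathrm{Var}_z(\xi^2)\le-\tfrac45\omega^2.$$

Integrating, $1/\omega\ge1/\omega_0+0.4\tau^2$. Also, $\omega\tau=B-a\le1/\tau$, by the standard bound $b\le\tau+1/\tau$.

(iii) We have $A'=1-aA$, $B'=bB-1$ and $A-B=(1-\omega)\tau$. Therefore

$$(AB)'=\tau(1+\omega)\Big(AB-\frac{1-\omega}{1+\omega}\Big).$$

The fraction increases with $\tau$. If the last factor were negative at some point, it would decrease from there on, and $AB$ would tend to $-\infty$. This is impossible, so $AB\ge A(0)B(0)=2/\pi$. □

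**Lemma 4.2.** *Let $0<q<1$. Let the law of $X$ be the mixture, with weights $q$ and $1-q$, of the laws of $Z$ given $Z\le\tau$ and given $Z>\tau$. Let $V$ be the minimum of $E[(I(X\le\tau)-p(X))^2]$ over polynomials $p$ of degree at most two. Then*

$$\frac1V\ge\frac1{q(1-q)}+4\rho-4+\frac56\tau^2,$$

*with equality when $q=1/2$ and $\tau=0$.*

*Proof.* Put $I=I(X\le\tau)$, $Q=X^2-\tau X-1$ and $\zeta=\tau-EX=qA-(1-q)B$. Integration by parts on each half line gives

$$E[Qf(X)\mid I]=E[(X-\tau)f'(X)\mid I]$$

for each polynomial $f$. It follows that

$$E[Q\mid I]=0,\quad \mathrm{Var}\,X=1+\tau\zeta-\zeta^2,\quad \mathrm{Cov}(Q,X)=-\zeta,\quad \mathrm{Var}\,Q=2+\tau\zeta.$$

Also, $\mathrm{Cov}(I,X)=-q(1-q)d$. The residual variance of $X$ after regression on $Q$ is $R=\mathrm{Var}\,X-\zeta^2/(2+\tau\zeta)$. Since $I$ and $Q$ are uncorrelated, $V=q(1-q)-(q(1-q)d)^2/R$. Equivalently,

$$\frac1V=\frac1{q(1-q)}+\frac{d^2}{W},\qquad W:=R-q(1-q)d^2>0.$$

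Using $q(1-q)d^2=(A-\zeta)(B+\zeta)$, we get

$$W=1-AB+\omega\tau\zeta-\frac{\zeta^2}{2+\tau\zeta}.$$

Notice that $1-2/\pi=1/\rho$ and $8\rho/\pi=4\rho-4$. This settles the case $\tau=0$.

For $\tau\ne0$, let $r=(1-\omega\tau^2)^{1/2}$ and $y=(1-r)/\tau$, so that $2y-\tau y^2=\omega\tau$. The inequality $\zeta^2/(2+\tau\zeta)\ge2y\zeta-y^2(2+\tau\zeta)$ eliminates $\zeta$:

$$(4.2)\qquad W\le1-AB+2(1-r)^2/\tau^2.$$

Suppose that $\tau^2\le4$, and let $v=\omega_0\tau^2<3/2$. By Lemma 4.1 (ii),

$$\omega\tau^2\le v/(1+0.4v)\le v-v^2/4,$$

so $1-r\le v/2$. By (4.2) and Lemma 4.1 (iii), $W\le\rho^{-1}+\omega_0^2\tau^2/2\le\rho^{-1}(1+0.103\tau^2)$. Lemma 4.1 (i) then gives

$$\frac{d^2}W\ge(4\rho-4)\frac{1+0.273\tau^2}{1+0.103\tau^2}\ge4\rho-4+\frac{7(0.17)}{1.412}\tau^2\ge4\rho-4+\frac56\tau^2.$$

Suppose now that $\tau^2\ge4$. Since $AB=ab+\omega\tau^2\ge1-r^2$, (4.2) gives

$$W\le\min(r^2,\rho^{-1})+(1-r)^2/2.$$

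Considering $r\le2/3$ and $r\ge2/3$ separately, we see that $W\le1/2$. Hence $d^2/W\ge5.09+1.39\tau^2\ge4\rho-4+\frac56\tau^2$. □

**Lemma 4.3.** *If $F$ has mean zero and variance at most one, then $\sup|F-\Phi|\le0.55$. In particular, $L_n\le0.55$.*

*Proof.* By reflection, it suffices to bound $F(-x)-\Phi(-x)$ from above. This is at most $1/2$ for $x\le0$. For $x>0$, Cantelli's inequality gives $F(-x)\le(1+x^2)^{-1}$, which settles $x\ge1$. For $0<x<1$, the difference is at most $\frac12+0.4x-x^2/(1+x^2)$. This is at most $1/2$ if $x\ge1/2$, and at most $\frac12+0.4x-0.8x^2\le0.55$ if $x\le1/2$. □

Let $g(t,q)$ be the Cramér transform of $(I(Z\le t),Z,Z^2)$ at the point $(q,0,1)$:

$$g(t,q):=\sup_{\theta,\lambda_1,\lambda_2}\Big(\theta q+\lambda_2-\ln E\big[e^{\theta I(Z\le t)+\lambda_1Z+\lambda_2Z^2}\big]\Big).$$

The associated exponential family is minimal, and its parameter set $\{\lambda_2<1/2\}$ is open. For such a family, the mean map is a diffeomorphism onto the interior of the convex support. On that interior, the gradient of the Cramér transform is the natural parameter, and its Hessian is the inverse covariance matrix (see Chapter 9 in [3]).

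Let $\mathcal I_t$ be the set of $q$ such that $(q,0,1)$ is in this interior. It is an open interval containing $\Phi(t)$, and $g(t,\cdot)=\infty$ outside its closure. For $q\in\mathcal I_t$, let $\nu_{t,q}$ be the member of the family with mean vector $(q,0,1)$. It is a normal law $N(\mu,\sigma^2)$, reweighted by a constant on each side of $t$. With $\tau=(t-\mu)/\sigma$ and $\mathrm{logit}\,p=\ln(p/(1-p))$, we have

$$(4.3)\qquad g(t,q)=K(\nu_{t,q})=\mathrm{kl}(q,\Phi(\tau))-k(\mu,\sigma),\qquad k(\mu,\sigma):=\ln\sigma+\frac{1+\mu^2}{2\sigma^2}-\frac12,$$

and

$$(4.4)\qquad \partial_qg=\theta=\mathrm{logit}\,q-\mathrm{logit}\,\Phi(\tau),\qquad \partial_q^2g=1/V.$$

Here $V$ is as in Lemma 4.2, because a diagonal entry of an inverse covariance matrix is the reciprocal of a residual variance. Both $g$ and $\partial_qg$ vanish at $q=\Phi(t)$.

**Lemma 4.4.** *For all $t$ and $q$, with $u=q-\Phi(t)$,*

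$$(4.5)\qquad g(t,q)\ge2\rho u^2+8u^2\big(q-\tfrac12-\tfrac23u\big)^2,$$

$$(4.6)\qquad g(t,q)\ge2\rho u^2+1.6u^4.$$

*Proof.* By convexity, it suffices to consider $q\in\mathcal I_t$. Lemma 4.2 gives $\partial_q^2g\ge4\rho+16(q-\frac12)^2$. Insert this in

$$g(t,q)=u^2\int_0^1(1-v)\,\partial_q^2g(t,\Phi(t)+vu)\,dv$$

and apply Jensen's inequality to get (4.5). The same bound shows that $|\theta|\ge4\rho|u|\ge11|u|$.

The function $\mathrm{logit}\,\Phi$ has derivative $d$, so it is convex on $[0,\infty)$. Its value at $2.5$ is less than $5.1$. Hence $(\mathrm{logit}\,\Phi(\tau))^2\le\frac{25}6\tau^2$ for $|\tau|\le2.5$. Since $1/(q(1-q))=2+2\cosh(\mathrm{logit}\,q)$, for these $\tau$ we get

$$\partial_q^2g-4\rho\ge(\mathrm{logit}\,q)^2+\tfrac15(\mathrm{logit}\,\Phi(\tau))^2\ge\theta^2/6\ge20u^2.$$

For $|\tau|>2.5$, Lemma 4.2 gives $\partial_q^2g-4\rho>5$. So in all cases

$$\partial_q^2g\ge4\rho+20\min(u^2,1/4).$$

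Integrating twice gives $g\ge2\rho u^2+\frac53u^4$ for $|u|\le1/2$. By Lemma 4.3, only $1/2<|u|\le0.55$ remains. There the truncation at $1/4$ costs at most $10(0.55^2-0.25)(0.05)^2<u^4/15$. This proves (4.6). □

Given $u\in(0,1)$, put $t_j:=\Phi^{-1}(j/n-u)$ for $nu<j\le n$, and define

$$\mathcal E_j:=\{x\in\mathbb R^n:\ x_{(j)}\le t_j,\ x_{(i)}>t_i\text{ for all }i>j\},\qquad \mathcal E:=\bigcup_j\mathcal E_j.$$

The union is disjoint. A vector is in $\mathcal E$ exactly when its empirical c.d.f. exceeds $\Phi$ by at least $u$ somewhere. A vector in $\mathcal E_j$ has exactly $j$ coordinates in $(-\infty,t_j]$, and their positions in this half line are unrestricted. From now on, $X=(X_1,\dots,X_n)$.

**Lemma 4.5.** *Let $t=t_j$, $q=j/n$ and $\tau=(t-\mu)/\sigma$. Let $\Psi$ and $\Psi_0$ be the c.d.f.'s of $N(\mu,\sigma^2)$ and $N(0,1)$ conditioned on $(t,\infty)$. If $\Psi\ge\lambda\Psi_0$, where $0\le\lambda\le1$, then*

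$$P_{\mu,\sigma}\{X\in\mathcal E_j\}\le\binom nj\Phi(\tau)^j\bar\Phi(\tau)^{n-j}\,\frac{u+(1-\lambda)(1-q)}{1-q+u}.$$

*Equality holds if $\mu=0$ and $\sigma=\lambda=1$.*

*Proof.* The case $j=n$ is clear, so let $m=n-j\ge1$. Given that exactly $j$ observations are at most $t$, the probability of $\mathcal E_j$ is

$$P\{U_{(i)}>\Psi(t_{j+i}),\ 1\le i\le m\},$$

where the $U_{(i)}$ are the order statistics of $m$ uniform r.v.'s. We have $\Psi_0(t_{j+i})=\frac im\cdot\frac{1-q}{1-q+u}$. The claim follows from Daniels' identity [5], which states that $P\{U_{(i)}>ci/m,\ 1\le i\le m\}=1-c$ for $0\le c\le1$. □

Let $T:=\Phi^{-1}(0.95)$.

**Lemma 4.6.** *Let $|t|\le T$, $|\mu|\le1$, $1/2\le\sigma\le2$ and $j\ge7$. Let $\xi_1,\dots,\xi_j$ be i.i.d. with the law $N(\mu,\sigma^2)$ conditioned on $(-\infty,t]$. Then $\sum_i(\xi_i,\xi_i^2)$ has a density bounded by $C/j$.*

*Proof.* Let $f$ be the density of $\xi_1$, and let $\chi(\lambda_1,\lambda_2)$ be the characteristic function of $(\xi_1,\xi_1^2)$. The total variation of $f$ and $E|\xi_1|$ are uniformly bounded. So van der Corput's lemma gives $|\chi|\le C|\lambda_2|^{-1/2}$, and integration by parts gives $|\chi|\le C(1+|\lambda_2|)/|\lambda_1|$. Together these give $|\chi|\le C|\lambda|^{-1/3}$, and so $\int|\chi|^7\le C$.

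Next, $f\ge1/C$ on $[-T-1,-T]$. Let $\chi_0$ be the characteristic function of $(U,U^2)$, where $U$ is uniform on this interval. This vector has a nonsingular covariance matrix, $|\chi_0|<1$ away from the origin, and $\chi_0$ vanishes at infinity. Hence

$$1-|\chi|\ge(1-|\chi_0|)/C\ge\min(|\lambda|^2,1)/C.$$

It follows that $\int|\chi|^j\le C/j$. Fourier inversion finishes the proof. □

*Proof of Theorem 2.1.* The inequality $K(F)\ge\int f\,dF-\ln E[e^{f(Z)}]$ gives $K(F)\ge g(t,F(t))$ for every $t$. Now apply (4.6). For sharpness, take $F=\nu_{0,1/2+v}$ and let $v\to0+$. Then $\sup|F-\Phi|\ge v$. By (4.3), (4.4) and the equality case of Lemma 4.2, $K(F)\sim2\rho v^2$. □

*Proof of Theorem 2.2.* Let $\Lambda(u)=2\rho u^2+1.55u^4$, $\hat s_n^2=(n-1)s_n^2/n$ and $Y_i=(X_i-\bar X_n)/\hat s_n$. Let $F_n^Y$ be the empirical c.d.f. of $Y=(Y_1,\dots,Y_n)$. Under any normal law, $Y$ is independent of $(\bar X_n,\hat s_n)$. Its distribution is symmetric and free of the parameters.

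Replacing $s_n$ by $\hat s_n$ changes $L_n$ by at most $\sup_t|\Phi(ts_n/\hat s_n)-\Phi(t)|\le1/n$. Changing $u\le0.55$ by $1/n$ changes $n\Lambda(u)$ by a bounded amount. So, by symmetry and Lemma 4.3, it suffices to prove that

$$(4.7)\qquad P\{Y\in\mathcal E\}\le Ce^{-n\Lambda(u)},\qquad 0<u\le0.55.$$

We may assume that $n$ exceeds an absolute constant.

By the implicit function theorem and compactness, there is $u_0\in(0,1/40]$ with the following property. If $|t|\le T$ and $0\le u\le u_0$, then $\Phi(t)+u\in\mathcal I_t$, and the parameters of $\nu_{t,\Phi(t)+u}$ satisfy

$$(4.8)\qquad |\mu|+|\sigma-1|\le \min(Cu,1/2).$$

*Step 1: $u\ge u_0$.* Fix $t$, $q>\Phi(t)$ and $\varepsilon>0$. The event

$$\Big\{\bar X_n+\hat s_nt\le t,\ \ |\bar X_n|\le\varepsilon,\ \ \Big|n^{-1}\sum_iX_i^2-1\Big|\le\varepsilon\Big\}$$

is independent of $Y$, and its $P_\Phi$–probability tends to $1/2$. On this event, $F_n(t)\ge F_n^Y(t)$. Apply the upper bound in Cramér's theorem in $\mathbb R^3$ (see [6]) and let $\varepsilon\to0$. By lower semicontinuity of the rate function,

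$$(4.9)\qquad \limsup_{n\to\infty}n^{-1}\ln P\{F_n^Y(t)\ge q\}\le-\inf_{q'\ge q}g(t,q')=-g(t,q).$$

Choose an integer $N>2/u_0$ and $\delta>0$ such that

$$2\rho(u-2/N)^2+1.6(u-2/N)^4\ge\Lambda(u)+\delta,\qquad u_0\le u\le0.55.$$

If $Y\in\mathcal E$, then by monotonicity $F_n^Y(\Phi^{-1}(i/N))\ge(i+\lfloor Nu\rfloor-1)/N$ for some $1\le i<N$. As $u$ varies, only finitely many pairs $(t,q)$ occur here. So (4.9) and (4.6) give (4.7), uniformly for $u\ge u_0$.

*Step 2: $u\le u_0$ and $|t_j|>T$.* On the event $\{\bar X_n\le0,\hat s_n\ge1\}$, we have $F_n\ge F_n^Y$ on $(-\infty,0]$. On the event $\{\bar X_n\le0,\hat s_n\le1\}$, the same holds on $[0,\infty)$. Both events are independent of $Y$, and their probabilities tend to $1/4$. Hence

$$\sum_{|t_j|>T}P\{Y\in\mathcal E_j\}\le C\,P_\Phi\Big\{\sup_{|t|\ge T}(F_n(t)-\Phi(t))\ge u\Big\}.$$

The process $(F_n-\Phi)/\bar\Phi$ is a martingale, and $(F_n-\Phi)/\Phi$ is a reverse martingale. Apply Doob's inequality to their exponentials on $t\le-T$ and $t\ge T$, respectively, and use Bernstein's bound. The last probability is at most

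$$2\exp\Big(-\frac{n(0.95u)^2}{0.1+2u/3}\Big)\le2e^{-6nu^2}\le2e^{-n\Lambda(u)}.$$

*Step 3: $u\le u_0$ and $|t_j|\le T$.* Let $t=t_j$ and $q=j/n\in[0.05,0.975]$. Let $\mu,\sigma,\tau$ be the parameters of $\nu_{t,q}$.

By (4.8), $\Psi'/\Psi_0'\ge1-Cu$ on $(t,T+1]$. Beyond $T+1$, we have $|\Psi-\Psi_0|\le Cu$ and $\Psi_0\ge1/C$. So $\Psi\ge(1-Cu)^+\Psi_0$. Lemma 4.5 and Stirling's formula give

$$(4.10)\qquad P_{\mu,\sigma}\{X\in\mathcal E_j\}\le Cun^{-1/2}e^{-n\,\mathrm{kl}(q,\Phi(\tau))}.$$

Let $S=\sum_i(X_i,X_i^2)$, and let $\mathcal B$ be a disc centered at $(0,n)$, with area $|\mathcal B|$. Condition on the indices and the values of the observations above $t$. This determines whether $X\in\mathcal E_j$. When it does hold, the other $j$ observations are as in Lemma 4.6. Therefore

$$(4.11)\qquad P_{\mu,\sigma}\{X\in\mathcal E_j,\ S\in\mathcal B\}\le Cn^{-1}|\mathcal B|\,P_{\mu,\sigma}\{X\in\mathcal E_j\}.$$

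Under $P_\Phi$, the density of $S$ at $(0,n)$ is $(2\pi n)^{-1/2}$ times the $\chi^2_{n-1}$ density at $n$. This is at least $1/(Cn)$. Under $P_{\mu,\sigma}$, it is multiplied by $e^{-nk(\mu,\sigma)}$.

As $\mathcal B$ shrinks, $P_{\mu,\sigma}\{X\in\mathcal E_j\mid S\in\mathcal B\}\to P\{Y\in\mathcal E_j\}$. Indeed, $X_i=\bar X_n+\hat s_nY_i$, the vector $Y$ is independent of $S$, and the $Y_i$ have continuous laws. Combining (4.10), (4.11) and (4.3), we get

$$P\{Y\in\mathcal E_j\}\le Cun^{-1/2}e^{-ng(t,q)}.$$

Averaging (4.5) and (4.6) with weights $1/32$ and $31/32$ gives $g(t,q)\ge\Lambda(u)+\frac14u^2(q-\frac12-\frac23u)^2$. Hence

$$\sum_{|t_j|\le T}P\{Y\in\mathcal E_j\}\le Cun^{-1/2}\Big(1+\frac{2\sqrt{\pi n}}u\Big)e^{-n\Lambda(u)}\le Ce^{-n\Lambda(u)}.$$

This completes the proof of (4.7).

Finally, $\sqrt n(F_n(\bar X_n)-1/2)$ converges in law to $N(0,1/(4\rho))$ (see [11]). So

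$$(4.12)\qquad \liminf_{n\to\infty}H_n^{\rm Li}(x/\sqrt n)\ge\bar\Phi(2\rho^{1/2}x).$$

Letting $x\to\infty$ shows that $2\rho$ is best possible. □

*Proof of Corollary 2.1.* We may assume that $u\le0.55$. Let $q=\frac12+\frac23u+y$ with $|y|\le0.1$, and let $h(x)=4/(1-4x^2)$. By Taylor's formula,

$$\mathrm{kl}(q,q-u)=u^2\int_0^1(1-v)\,h\big(y+(v-\tfrac13)u\big)\,dv.$$

For $y=0$, this is a power series in $u^2$ with nonnegative coefficients and first term $2u^2$. Its value at $u=0.55$ is less than $0.655$. Hence

$$(4.13)\qquad G(u)\le\mathrm{kl}\big(\tfrac12+\tfrac23u,\tfrac12-\tfrac13u\big)\le2u^2+0.55u^4.$$

In the range considered, $|h(x+y)-h(x)|\le C(|xy|+y^2)$. Therefore

$$\mathrm{kl}(q,q-u)\le2u^2+0.56u^4+Cu^2y^2.$$

Suppose that $n$ is large and $u\ge n^{-1/2}$. At least $\sqrt n/(10u)$ values $q=j/n$ have $|y|\le1/(10u\sqrt n)$. For each of them, the equality in Lemma 4.5 and Stirling's formula give

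$$P_\Phi\{X\in\mathcal E_j\}\ge C^{-1}un^{-1/2}e^{-n\,\mathrm{kl}(q,q-u)}.$$

Summing over these values,

$$H_n^{\rm KS}(u)\ge C^{-1}\exp\big(-n(2u^2+0.56u^4)\big).$$

This also holds if $n$ is bounded or $u\le n^{-1/2}$, because $H_n^{\rm KS}(u)$ is then bounded away from zero. Since $0.56\rho<1.55$, the claim follows from Theorem 2.2. The power $\rho$ is best possible by (1.2) and (4.12). □

*Proof of Corollary 2.2.* By the Glivenko–Cantelli theorem and the strong law, $L_n\to u_F$ a.s. (see (4.3) in [1]). The inequality follows from Theorem 2.2, Lemma 4.3 and (4.13).

The Bahadur–Raghavachari inequality (see [2]) states that the upper limit of $-2n^{-1}\ln H_n^{\rm Li}(L_n)$ is a.s. at most $2K(F)$. For $F=\nu_{0,1/2+v}$ and $v\to0+$, we have $K(F)\sim2\rho v^2$, while $G(u_F)\ge2v^2$. So the factor $\rho$ is best possible. □

*Proof of Proposition 2.1.* Let $h_t(x)=I(x\le t)-\Phi(t)+\phi(t)x$, $v(t)=E[h_t(Z)^2]$ and $\kappa(t)=E[h_t(Z)^3]$. Then $E[h_t(Z)]=E[Zh_t(Z)]=0$ and $\kappa(0)=0$. Also,

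$$v(t)=\frac1{4\rho}+O(t^4),\qquad \kappa'(0)=\phi(0)\Big(\frac14-3v(0)\Big)=\phi(0)\frac{3-\pi}{2\pi}<0.$$

For small $\theta>0$, take $t=-\theta^{1/2}$, and let $F$ have density proportional to $e^{\theta h_t}\phi$. Its mean is $\mu_F=O(\theta^2)$. Hence

$$u_\theta:=F(t)-\Phi(t-\mu_F)=\int h_t\,dF+O(\theta^4)=v\theta+\kappa\theta^2/2+O(\theta^3).$$

On the other hand, $K(F)=v\theta^2/2+\kappa\theta^3/3+O(\theta^4)$. Since $4\rho v=1+O(\theta^2)$,

$$2\rho u_\theta^2-K(F)=\kappa\theta^3/6+O(\theta^4).$$

This is positive for small $\theta$, because $\kappa\sim|\kappa'(0)|\theta^{1/2}$. Choose $0<u<u_\theta$ with $2\rho u^2>K(F)$. Under $F$, the probability of $\{L_n'\ge u\}$ tends to one. By Stein's lemma, $\liminf n^{-1}\ln P_\Phi\{L_n'\ge u\}\ge-K(F)$. □

*Proof of Theorem 2.3.* Let $u=x/\sqrt n$. By Lemma 4.3 we may assume that $u\le0.55$, and then $n\ge6$. Put

$$\mu=3u/2,\qquad z=3x/2,\qquad z'=(z^2+1/8)^{1/2}.$$

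*Step 1: removing the estimators.* We claim that, for every $t$,

$$(4.14)\qquad P_\Phi\{\bar X_n+(s_n-1)t\le-\mu\}\ge\bar\Phi(z').$$

Let $t\le0$ and $y_0=\sqrt{n-2}$. The ratio of the density of $\sqrt{n-1}\,s_n$ to that of $N(y_0,1/2)$ has logarithmic derivative $(y-y_0)^2/y\ge0$ for $y>0$. So the first law is stochastically larger, and replacing it by the second can only decrease the probability in (4.14). The result is a normal tail. By the Cauchy–Schwarz inequality, its standardized threshold is at most

$$\big(z^2+2(\sqrt{n-1}-\sqrt{n-2})^2\big)^{1/2}\le z'.$$

Let $t>0$, $\lambda=t\sqrt n$ and $\Delta(v)=P\{s_n<1-v\}-P\{s_n>1+v\}$. The probability in (4.14) equals $E[\bar\Phi(z-\lambda(1-s_n))]$. Since $\phi(z-w)\ge\phi(z+w)$ for $w\ge0$, it is at least

$$\bar\Phi(z)+\lambda\int_0^\infty\phi(z+\lambda v)\Delta(v)\,dv.$$

On $(0,1)$, $\Delta'$ has the sign of $(n-2)\ln\frac{1+v}{1-v}-2(n-1)v$, a convex function which vanishes at zero. For $v\ge1$, $\Delta'>0$. Thus $\Delta$ first decreases and then increases to zero. So $\Delta\ge0$ before some point $v_0$, and $\Delta\le0$ after it. The integral is therefore at least $\phi(z+\lambda v_0)(1-Es_n)\ge0$. This proves (4.14).

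Let $\tilde Y_i=(X_i-\bar X_n)/s_n$. If $\tilde Y\in\mathcal E_j$ and the event in (4.14) holds with $t=t_j$, then $X_{(j)}+\mu\le t_j$. By symmetry and independence,

$$(4.15)\qquad H_n^{\rm Li}(u)\le2P\{\tilde Y\in\mathcal E\}\le2P_{\mu,1}\{X\in\mathcal E\}/\bar\Phi(z').$$

*Step 2: the effect of the shift.* Fix $j$, and let $t=t_j$ and $q=j/n$. The ratio $\Psi'/\Psi_0'$ is increasing, so Lemma 4.5 applies with $\lambda=b(t-\mu)/b(t)$. Since $(\ln b)'=B$, we have $1-\lambda\le\int_{t-\mu}^tB$. The derivative of $q\ln\Phi+(1-q)\ln\bar\Phi$ is $(q-\Phi)d$. Writing $\tau=t-uy$, we get

$$(4.16)\qquad \frac{P_{\mu,1}\{X\in\mathcal E_j\}}{P_\Phi\{X\in\mathcal E_j\}}\le(1+J)\exp\Big(-nu\int_0^{3/2}d(\tau)(q-\Phi(\tau))\,dy\Big),$$

where

$$J:=(1-q)\int_0^{3/2}B(\tau)\,dy\le\int_0^{3/2}\bar\Phi(\tau)B(\tau)\,dy\le\int_0^{3/2}(\phi(\tau)+\tau^-)\,dy.$$

Since $t^+u\le t^+\bar\Phi(t)\le1/5$,

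$$q-\Phi(\tau)\ge u+\phi(\tau)\int_0^{uy}(1-t^+w)\,dw\ge u\big(1+c(\tau)y\phi(\tau)\big).$$

Here $c(\tau)=0.85$ for $\tau>-1$, and $c(\tau)=1$ for $\tau\le-1$, in which case $t<0$.

Put $\gamma=0.214$, so that $\gamma x^2\ge1/3$. Then $1+J\le3e^{(J-2)/3}\le1.541e^{\gamma x^2J}$. Let $d_*(\tau)=((8/\pi)(1+\omega_0\tau^2))^{1/2}$, which is at most $d(\tau)$ by Lemma 4.1. The right side of (4.16) is at most

$$1.541\exp\Big(-x^2\int_0^{3/2}f(y,t-uy)\,dy\Big),$$

where

$$f(y,\tau):=d_*(\tau)\big(1+c(\tau)y\phi(\tau)\big)-\gamma\big(\phi(\tau)+\tau^-\big).$$

Since $f$ is affine in $y$, it suffices to bound it at $y=0$ and $y=3/2$. We have

$$d_*(\tau)-\gamma|\tau|\ge(8/\pi-\gamma^2/\omega_0)^{1/2}>1.542,$$

so $f(0,\tau)\ge1.45$. The product $d_*\phi$ decreases in $|\tau|$. So for $|\tau|\le1$,

$$f(3/2,\tau)\ge1.542+1.14\,d_*(1)\phi(1)>2.$$

For $|\tau|\ge1$, we have $d_*>1.8$. Checking the two signs of $\tau$ separately gives

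$$f(3/2,\tau)\ge m(|\tau|),\qquad m(v):=d_*(v)-\gamma v+2.48\phi(v).$$

The function $m$ is convex on $[1,\infty)$, with $m(1.8)>2.001$ and $0<m'(1.8)<0.006$. So $m\ge1.99$ there.

The integral of $f$ is therefore at least $\frac34(1.45+1.99)=2.58$. Summing over $j$,

$$(4.17)\qquad P_{\mu,1}\{X\in\mathcal E\}\le1.541e^{-2.58x^2}p,\qquad p:=P_\Phi\{X\in\mathcal E\}.$$

*Step 3: conclusion.* The two one-sided events making up (1.1) have probability $p$. One is increasing in the observations and the other is decreasing, so they are negatively correlated (Harris [9]). Massart's one-sided inequality [13] gives $p\le e^{-2x^2}<0.044$. Hence $H_n^{\rm KS}(u)\ge2p-p^2\ge2(0.978)p$. By (4.15) and (4.17),

$$\frac{H_n^{\rm Li}(u)}{H_n^{\rm KS}(u)}\le\frac{1.541\,e^{-2.58x^2}}{0.978\,\bar\Phi(z')}.$$

At $x=5/4$, the numerator is less than $0.0274$ and $\bar\Phi(z')>0.0281$, so the right side is less than one. The derivative of its logarithm with respect to $x^2$ is

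$$-2.58+\tfrac98\,b(z')/z'\le-2.58+\tfrac98\big(1+(z')^{-2}\big)<-1.$$

Integrating from $x^2=25/16$ gives the theorem. □
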